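# Simulating Interior-Point Methods with Graph Neural Networks: No Objective Node, Fewer Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing graph neural networks (MPNNs) can execute interior-point methods (IPMs) for linear optimization problems (LPs). For $m$ constraints and $n$ variables, Qian, Chételat, and Morris reproduce one iteration in $O(m)$ message-passing steps, using an objective node adjacent to all other nodes. We strengthen this theorem in two ways. First, the objective node is unnecessary. On every connected variable–constraint graph, an MPNN of constant width, without node identifiers, reproduces an iteration exactly in $O(\min\{m,n\})$ steps. Second, width reduces depth. After a single set-up, $O(\min\{m,n\}/k)$ steps per iteration suffice with $O(k)$ features per variable and constraint and an objective node with $O(k^2)$ features. Lower bounds show that the set-up time and the dependence on $k$ are optimal for a single iteration.

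## 1 INTRODUCTION

MPNNs are now a common tool for imitating routines that solve LPs, notably strong branching (Gasse et al., 2019). Chen et al. (2023) proved that they can approximate optimal LP solutions, but gave no bound on the size of the network. Qian et al. (2024) supplied a quantitative explanation: an MPNN of constant width reproduces an IPM iteration in $O(m)$ steps, by running the conjugate gradient method (CG) on the Newton system.

That theorem leaves two questions open. The first concerns the graph. Gasse et al. use the bipartite variable–constraint graph, whereas the simulation sends the inner products of every CG iteration through an extra objective node. Computing them along the bipartite graph multiplies the depth by the diameter, which can give $\Theta(m^2)$ steps. The second question concerns width. Trained networks are wide and shallow, but the simulation gains nothing from additional features.

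We address both questions. Let $\nu=\min\{m,n\}$, let $\rho\le\nu$ bound the rank of the constraint matrix, and let $D$ bound the diameter of the bipartite graph. For any $1\le k\le\rho$, we obtain the following exact simulations.

| | Graph | Width | Set-up steps | Steps per iteration |
|---|---|---|---|---|
| Qian et al. (2024) | tripartite | $O(1)$ | none | $O(m)$ |
| Theorem 1, $k=1$ | bipartite | $O(1)$ | $O(\nu)$ | $O(\rho)$ |
| Theorem 1 | bipartite | $O(k^2)$ | $O(\nu)$ | $O(D+\rho/k)$ |
| Theorem 3 | tripartite | $O(k)$; objective node $O(k^2)$ | $O(\nu)$ | $O(\rho/k)$ |

The main idea is to compute many inner products in advance and store them in the layers of a breadth-first search. If a global sum takes $H$ steps, then the search has $H$ layers, and these provide enough memory to hide the delay.

*In short, the bipartite graph already supports exact IPM iterations at constant width and linear depth, and more width makes each iteration sublinear.*

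### 1.1 Additional related works

**MPNNs for convex optimization** Xiong et al. (2024) and Qian and Morris (2025) extend the IPM simulation to quadratic problems. Both keep a global node, and the latter use $O(m+n)$ steps per iteration. Qian and Morris (2026) study semidefinite problems. Networks that unroll first-order methods need no global node (B. Li et al., 2024; Q. Li et al., 2024; Chen et al., 2026), but their general depth guarantees are polynomial in the inverse accuracy. We know of no earlier exact IPM simulation with constant width and linear depth on the bipartite graph.

**Parallel Krylov methods** We build on block CG (O'Leary, 1980), random starting blocks (Coppersmith, 1994), and the Chebyshev algorithm for moments (see Gautschi, 2004). We also use ideas from systolic solvers (Brent and Luk, 1983) and retiming (Leiserson and Saxe, 1983). Batching inner products is the idea of $s$-step CG (Chronopoulos and Gear, 1989), which normally stores $\Theta(s)$ vectors and would here need width proportional to the diameter. The decentralized CG of Engelmann and Faulwasser (2021) retains global sums.

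**Symmetry** Color refinement with few real features is known from Amir et al. (2023) and Bravo et al. (2024). Grohe et al. (2014) connect it to LPs, and Abboud et al. (2021) analyze random node features. Our deterministic construction combines shortest-path accumulation (Brandes, 2001) with a smaller-half argument in the style of Hopcroft (1971).

**Lower bounds** Loukas (2020) derives depth–width bounds from distributed computing. Our features are exact reals, so we use the communication model of Abelson (1980). In that setting, Luo and Tsitsiklis (1993) prove a quadratic bound for matrix inversion under a restriction on the protocol. Bounds on matrix–vector queries (Dereziński et al., 2026) do not apply, since MPNNs can process edge weights nonlinearly.

## 2 BACKGROUND

**Notation** Quotients involving vectors are entrywise, $\mathbf 1$ is the all-ones vector, and $\Gamma^+$ is the Moore–Penrose inverse of $\Gamma$. The neighborhood of a node $u$ is $N(u)$.

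**Linear optimization problems** An instance $I=(A,b,c)$ with $A\in\mathbb R^{m\times n}$ asks to minimize $c^\top x$ subject to $Ax\ge b$ and $x\ge0$. This is the sign convention of the algorithms in Qian et al. (2024), whose instances are rational.

**Interior-point methods** An iterate is a positive vector $z=(x,w,s,r)$, where $x,s\in\mathbb R^n$ and $w,r\in\mathbb R^m$. Fix $\sigma\in(0,1)$. Given the barrier parameter $\mu$, put
$$
\begin{aligned}
&\Lambda=\operatorname{diag}(w/r)^{1/2},\qquad \bar A=\Lambda A\operatorname{diag}(x/s)^{1/2},\qquad Q=\mathrm{Id}+\bar A\bar A^\top,\\
&g=\Lambda\big(b-Ax+\sigma\mu/w+A\operatorname{diag}(x/s)[c-A^\top w-\sigma\mu/x]\big).
\end{aligned}\tag{1}
$$
The Newton direction is
$$
\begin{aligned}
\Delta w&=\Lambda Q^{-1}g,&\Delta x&=\operatorname{diag}(x/s)[A^\top(w+\Delta w)-c+\sigma\mu/x],\\
\Delta r&=\sigma\mu/w-r-\operatorname{diag}(r/w)\Delta w,&\Delta s&=\sigma\mu/x-s-\operatorname{diag}(s/x)\Delta x,
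\end{aligned}\tag{2}
$$
and the next iterate is $z+\alpha\Delta z$. Initially $\mu=(x^\top s+w^\top r)/(m+n)$. After each iteration, $\mu$ is either recomputed by this formula or multiplied by $\sigma$.

We allow any step length $\alpha$ that is the minimum of one bound per variable and constraint. Each bound is computed from that node's coordinates of $z,\Delta z$ and from $O(1)$ global sums of local quantities, by $O(1)$ arithmetic operations, square roots, and comparisons. Qian et al. (2024, Appendix B) evaluate the step lengths of both their algorithms in this form. We fix one such method, call it *the IPM*, and consider starting points $z_0$ whose iterates $z_t$ are well defined.

**Message-passing graph neural networks** One step updates the feature of every node by
$$
\mathbf h_u\leftarrow\mathsf{UPD}\big(\mathbf h_u,\mathsf{MSG}(\{\!\!\{(\mathbf h_v,e_{uv})\mid v\in N(u)\}\!\!\})\big),
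$$
where $e_{uv}$ is the edge weight. The functions may depend on the step and on the node type. The *width* of a node is the dimension of its feature.

Like the construction of Qian et al., ours use exact arithmetic, square roots, and comparisons, and aggregate by sums, minima, and maxima. Some also have *random weights*, meaning independent standard Gaussian constants that are drawn once and shared by all nodes. Such weights do not give nodes identities.

An MPNN is *piecewise smooth* if, for each number of neighbors, its functions are computed by finite decision trees of sign tests and $C^1$ operations on open domains. This covers our constructions, attention, and multi-layer perceptrons with ReLU or smooth activations.

## 3 SIMULATING IPMs ON BIPARTITE AND TRIPARTITE GRAPHS

**Representing LPs as graphs** The bipartite graph $B(I)$ joins constraint $j$ and variable $i$ by an edge of weight $A_{ji}$ whenever $A_{ji}\ne0$. These nodes are labeled with $b_j$ and $c_i$. The tripartite graph $G(I)$ has an additional objective node, joined to them by edges of weights $b_j$ and $c_i$. A graph *carries* $z$ if variable $i$ stores $(x_i,s_i)$ and constraint $j$ stores $(w_j,r_j)$ in designated coordinates.

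If $B(I)$ is connected and $\operatorname{rank}A\le\rho$, then its diameter is at most $2\rho$. Indeed, a shortest path of length $\ell$ is induced, so it gives a nonsingular bidiagonal submatrix of order $\lfloor(\ell+1)/2\rfloor$.

**Theoretical results** A pair $(f_0,f)$ of MPNNs *reproduces the IPM* on $(I,z_0)$ if, for every $t\ge0$, the composition $f^t\circ f_0$ maps the graph carrying $z_0$ to the graph carrying $z_t$. Fix $m,n$, and $1\le k\le\rho\le\nu$. All instances below have size $m\times n$.

**Theorem 1.** *For every $D$, there are MPNNs $f_0$ and $f$ of width $O(k^2)$ on $B(I)$, with $O(\nu)$ and $O(D+\rho/k)$ steps respectively, such that the following holds. Only $f_0$ has random weights. If $\operatorname{rank}A\le\rho$ and $B(I)$ is connected with diameter at most $D$, then for every $z_0$ the pair reproduces the IPM with probability one. In particular, constant width and $O(\rho)$ steps per iteration suffice for all connected instances of rank at most $\rho$.*

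By countability, almost every single choice of weights works simultaneously for all such rational instances and all algebraic starting points. Connectivity is needed because $\mu$ and $\alpha$ couple the components, but a disconnected LP splits into independent LPs. At constant width, we can also remove the random weights for the cost of logarithmically many extra iterations.

**Proposition 2.** *For every $T$, there is a single message-passing layer of constant width, without random weights, with the following property. For every connected real instance of rank at most $\rho$ and every $z_0$, applying the layer $O(\rho(T+\log(m+n)))$ times to $B(I)$ computes $z_T$.*

With an objective node, the diameter term disappears and the other nodes need only linear width.

**Theorem 3.** *There are MPNNs $f_0$ and $f$ on $G(I)$, with $O(\nu)$ and $O(\rho/k)$ steps respectively, that reproduce the IPM with probability one for every instance of rank at most $\rho$ and every $z_0$. Only $f_0$ has random weights. Variable and constraint nodes have width $O(k)$. The objective node and its messages have dimension $O(k^2)$. If every constraint node is given $k$ independent Gaussian features, then $f_0$ needs only $O(1)$ steps.*

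For the lower bounds, assume that the IPM takes a positive step from the iterate $z=\mathbf 1$ whenever this iterate is feasible. Both algorithms of Qian et al. do so, provided that the neighborhood parameter $\gamma$ of the first is below one.

**Theorem 4.** *Suppose that an MPNN with $L$ steps on $G(I)$ reproduces one iteration from $z=\mathbf 1$ on every rational instance for which this iterate is primal and dual feasible.*

*(a) Without additional node labels, $L\ge\nu-5$, whatever the width.*

*Now allow node identifiers or random features, chosen independently of the instance, and require correctness with probability one. Let the MPNN be piecewise smooth.*

*(b) If variable and constraint nodes have width $d$, then $dL\ge\nu/96-1$, whatever the width of the objective node.*

*(c) If the objective node reads its neighbors through only $d_o\ge1$ scalar sums, minima, or maxima per step, then $d_oL^3=\Omega(\nu^2)$, whatever the other widths.*

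The proofs are in Appendix A.

**Implications** For connected instances, one iteration without node labels takes $\Theta(\nu)$ steps in the worst case. Constant width on the bipartite graph attains this bound. With random features and an objective node, Theorems 3 and 4(b) give the optimal depth $\Theta(\nu/d)$ for every width $d$ between a constant and $\nu$.

The objective node in Theorem 3 does not change the order $O(k(m+n))$ of the total feature memory. By Theorem 4(c), its dimension cannot be reduced to $O(k)$ when $\rho=\nu$ and $k\gg\sqrt\nu$.

For a complete solve, consider the short-step method with $\alpha=1$ and $\sigma=1-0.4/\sqrt{m+n}$. Start from a strictly feasible point whose vector of products $x_is_i,w_jr_j$ is within Euclidean distance $0.4\mu$ of $\mu\mathbf 1$. The method then reduces the duality gap by a factor $\varepsilon$ in $T=O(\sqrt{m+n}\log(1/\varepsilon))$ iterations (Wright, 1997, Chapter 5). Theorem 3 with $k=\min\{\rho,T\}$ runs all of them in $O(\nu+T)$ steps.

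For $m=n$ and $\varepsilon=n^{-O(1)}$, this is depth $O(n)$ with $O(\sqrt n\log n)$ features per variable and constraint. The bound of Qian et al. is $O(n^2\log n)$, or $O(n^{3/2}\log n)$ if their construction is applied to the short-step method.

## 4 THE MPNN ARCHITECTURE

The main task is to compute $Q^{-1}g$. Each constraint node stores its own row of every $m$-row matrix below, so multiplication by $Q$ takes two steps.

**Block recurrence** The set-up provides a matrix $V\in\mathbb R^{m\times k}$. Write $\langle X,Y\rangle=X^\top QY$. Let $P_{-1}=0$, $P_0=[g,V]$, and
$$
\begin{aligned}
&\Gamma_i=\langle P_i,P_i\rangle,\qquad M_i=\Gamma_i^+\langle P_i,QP_i\rangle,\qquad W_i=\Gamma_{i-1}^+\Gamma_i,\qquad \eta_i=P_i^\top g,\\
&P_{i+1}=QP_i-P_iM_i-P_{i-1}W_i.
\end{aligned}\tag{3}
$$
We will show that $Q^{-1}g=\sum_iP_i\Gamma_i^+\eta_i$, with $O(\rho/k)$ terms. An objective node can compute each stage's coefficients directly.

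**Look-ahead table** Without that node, we fix a stage $j$ and define
$$
S_i[l]=\langle Q^{i-j+l}P_j,P_i\rangle\qquad(i\ge j-1,\ l\ge0).
$$
For $i\ge j$, these matrices determine the coefficients by
$$
\begin{aligned}
&\Gamma_i=S_i[0],\qquad M_i=\Gamma_i^+\big(S_i[1]-S_{i-1}[1]W_i\big),\\
&\eta_{i+1}=[i=0]\,\Gamma_0e_1-M_i^\top\eta_i-W_i^\top\eta_{i-1},
\end{aligned}\tag{4}
$$
where $[i=0]$ is an indicator and $e_1$ is the first unit vector. They also satisfy
$$
S_{i+1}[l]=S_i[l+2]-S_i[l+1]M_i-S_{i-1}[l+2]W_i.\tag{5}
$$

**Storing the table in the graph** We select root nodes and store the entries $l\in\{2\delta,2\delta+1\}$ at distance $\delta$ from them. Then (4) is a local computation at the roots, and (5) is a message from one layer to the preceding one. If the last layer has distance $H$, filling the table takes $O(H)$ steps. It then supplies $H$ stages without any further global sum.

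## 5 CONCLUSION

Exact simulation of IPMs at constant width and linear depth needs no objective node, and additional width reduces the depth per iteration. As in Qian et al. (2024), these are statements about exact arithmetic. We make no claim about numerical stability or training. Our lower bounds concern a single iteration. If all nodes, including the objective node, have the same width $d$, our upper bound is $O(\nu/\sqrt d)$ steps per iteration, and Theorem 4 does not match it for intermediate $d$.

## A MISSING PROOFS

### A.1 The block recurrence

Let $\mathcal K_\ell(X)$ be the span of the columns of $X,QX,\dots,Q^{\ell-1}X$, and put $\mathcal K_\ell=\mathcal K_\ell(P_0)$.

**Lemma 5.** *Identities (4) and (5) hold. If $Q^{-1}g\in\mathcal K_\ell$, then $Q^{-1}g=\sum_{i<\ell'}P_i\Gamma_i^+\eta_i$ for every $\ell'\ge\ell$. The blocks need not have full rank.*

*Proof.* The map $X\mapsto P_i\Gamma_i^+\langle P_i,X\rangle$ is the $Q$-orthogonal projection onto the column space of $P_i$. By (3), the columns of $P_i-Q^iP_0$ lie in $\mathcal K_i$. Hence $P_0,\dots,P_i$ span $\mathcal K_{i+1}$.

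Assume that these blocks are mutually orthogonal. Then $\langle P_a,QP_i\rangle=\langle QP_a,P_i\rangle$ is zero for $a<i-1$ and equals $\Gamma_i$ for $a=i-1\ge0$. So $P_{i+1}$ is $QP_i$ minus its projection onto $\mathcal K_{i+1}$. By induction, all blocks are mutually orthogonal. The expansion of $Q^{-1}g$ follows from $\langle P_i,Q^{-1}g\rangle=\eta_i$.

For $i\ge j$, the columns of $P_i-Q^{i-j}P_j$ lie in $\mathcal K_i$. This gives $\Gamma_i=S_i[0]$ and
$$
0=\langle Q^{i-j}P_j,P_{i+1}\rangle=S_i[1]-\Gamma_iM_i-S_{i-1}[1]W_i.
$$
The formula for $M_i$ follows, since $\Gamma_i^+\Gamma_iM_i=M_i$. The formula for $\eta_{i+1}$ follows from (3) and $P_i^\top Qg=\langle P_i,P_0\rangle e_1$. Substituting (3) into the definition of $S_{i+1}[l]$ gives (5). ∎

### A.2 The set-up

Color each node of $B(I)$ by its type, its label, and its coordinates of $z_0$. A round of *color refinement* splits the classes according to the multiset of pairs (neighbor's color, edge weight). From now on, *classes* are those of the stable partition. Multiplication by $A$ or $A^\top$ preserves the property of being constant on classes, and so does every message-passing step. Let $E\subseteq\mathbb R^m$ be the space of class-constant vectors.

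**Lemma 6.** *An MPNN with random weights, width $O(k)$, and $O(\nu)$ steps almost surely computes a scalar $\chi(u)$ whose level sets are the classes, and a matrix $V\in E^k$. For each fixed subspace $F\subseteq E$ with $\dim F\le\nu$, the columnwise orthogonal projection of $V$ onto $F$ has a density on $F^k$.*

*Proof.* Initialize $\chi(u)$ as a random linear combination of the initial data. Then repeat, with fresh weights,
$$
\chi(u)\leftarrow\chi(u)+\theta_1\sum_{v\in N(u)}\frac1{\theta_2-\chi(v)-\theta_3e_{uv}}.
$$
Almost surely, distinct pairs $(\chi(v),e_{uv})$ give distinct poles. By uniqueness of partial fractions, distinct multisets then give distinct rational functions of $\theta_2$. So the update almost surely performs one round of refinement.

The partition of one side after round $t+1$ is determined by its initial partition and by the partition of the other side after round $t$. The smaller side changes fewer than $\nu$ times. Hence, for some $t\le2\nu-2$, its partition is the same after rounds $t$, $t+1$, and $t+2$. Neither side changes in round $t+2$, so $2\nu$ rounds suffice.

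Let $v(\theta)\in E$ have entries $1/(\theta-\chi(u))$. In $\nu$ further steps, compute each column of $V$ as $\sum_{l=1}^\nu\xi_lv(\theta_l)$, with fresh weights for each column. For nonzero $y\in F$, the rational function $y^\top v(\theta)$ is nonzero. Thus each new $v(\theta_l)$ almost surely enlarges the span of the projections onto $F$, until this span is $F$. Conditioned on $\chi$ and all $\theta_l$, the projected columns are independent nondegenerate Gaussians on $F$. ∎

**Lemma 7.** *Almost surely, $Q^{-1}g\in\mathcal K_{\lceil\rho/k\rceil+1}$ in every iteration. The same holds if $V$ has independent Gaussian entries.*

*Proof.* By (1), (2), and induction, all iterates are class-constant, $g\in E$, and $QE=E$. The iterates and $E$ do not depend on the random weights, so it suffices to treat one fixed iteration. For Gaussian $V$, replace $E$ by $\mathbb R^m$.

Decompose $F=(Q-\mathrm{Id})E$ into eigenspaces $F_\lambda$ of $Q|_E$, with $\lambda>1$. We have $\dim F\le\rho$, and $U=(Q-\mathrm{Id})V$ has a density on $F^k$. Put
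$$
\ell=\lceil\rho/k\rceil,\qquad e=\sum_\lambda\min\{\dim F_\lambda,k\}.
$$
The smallest $Q$-invariant subspace $Z$ containing the columns of $U$ is spanned by their projections onto the $F_\lambda$. So $\dim Z\le e$.

Some choice of $U\in F^k$ has $\dim\mathcal K_\ell(U)=e$. To see this, list $\min\{\dim F_\lambda,k\}$ independent eigenvectors for each $\lambda$ consecutively. Deal the list cyclically to the $k$ columns, and let each column be the sum of its vectors. A column receives at most $\ell$ vectors, all with distinct eigenvalues, so polynomials in $Q$ of degree below $\ell$ recover each of them.

Therefore, some $e\times e$ minor of $[U,\dots,Q^{\ell-1}U]$ is a nonzero polynomial on $F^k$. Almost surely, $\mathcal K_\ell(U)=Z$ has dimension $e$, and so it contains every $F_\lambda$ of dimension at most $k$.

At most $\ell$ of the $F_\lambda$ are larger. Choose a polynomial $\varphi$ of degree at most $\ell$ that agrees with $1/\lambda$ at their eigenvalues and at $1$. Then $Q^{-1}g-\varphi(Q)g\in Z\subseteq\mathcal K_{\ell+1}(V)$, which proves the claim. ∎

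### A.3 Solving the Newton system without an objective node

Let $B(I)$ be connected, and let $R$ be a nonempty set of *roots* on one of its sides. Let $\delta(u)$ be the distance from $u$ to $R$, called the *depth*, and put $H=\max_u\delta(u)\ge1$. Every edge joins a *parent* to a *child* whose depth is larger by one. A node can tell its parents from its children by aggregating separately for each value of $\delta\bmod3$.

Call $u$ a *spine node* if it has depth $H$ or has a spine child. Let $\pi(u)$ count the shortest paths from $u$ to $R$. Thus $\pi=1$ on $R$, and elsewhere $\pi(u)$ is the sum of $\pi$ over the parents of $u$. By flooding, every node learns $\delta(u)$, $H$, $\pi(u)$, and its spine flag in $O(\rho)$ steps at constant width.

A *convergecast* of values $\phi(u)$ computes, from the last layer to the roots,
$$
a(u)=\phi(u)+\pi(u)\sum_{v\text{ child of }u}a(v)/\pi(v).\tag{6}
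$$
Every non-root distributes its entire value among its parents, so $\sum_{u\in R}a(u)=\sum_u\phi(u)$. The *mass* $\omega_R(u)$ of a root is its value for $\phi\equiv1$. A convergecast for minima replaces (6) by the minimum of $\phi(u)$ and the children's values.

We say that the roots *agree* in a computation if they have the same spine flag, the same mass, and the same result in every convergecast. In that case they are all spine nodes. Each then obtains a global sum as $(m+n)a(u)/\omega_R(u)$, and a global minimum directly.

**Lemma 8.** *Consider $\ell$ message-passing steps with one of the following additions, the same one in all steps.*

*(i) The roots receive the sum over all nodes of a function of the current feature.*

*(ii) Every node reads a vector that all roots currently hold.*

*If the roots agree, an ordinary MPNN simulates this computation in $O(\ell+H)$ steps, with a constant-factor increase in width.*

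*Proof.* Put $\lambda(u)=H-\delta(u)$ in case (i) and $\lambda(u)=\delta(u)$ in case (ii). Number the actual steps from zero. Node $u$ produces its simulated state $t$ at time $2t+\lambda(u)$, and it keeps its last two states.

When $u$ produces state $t+1$, a neighbor with delay $\lambda(u)+1$ has just produced state $t$. A neighbor with delay $\lambda(u)-1$ has just produced state $t+1$ and still holds state $t$. So all ordinary messages are available.

Along with state $t$, node $u$ produces an auxiliary vector. In case (i), this is its value (6) for state $t$. In case (ii), it is a copy of the roots' vector for state $t$. In both cases, $u$ needs only its own state and the corresponding vectors of the neighbors with delay $\lambda(u)-1$. These were produced in the preceding step. ∎

**Lemma 9.** *If the roots agree and $Q^{-1}g\in\mathcal K_\ell$, an MPNN of width $O((k+1)^2)$ on $B(I)$ computes $Q^{-1}g$ in $O(\ell+H)$ steps. The case $k=0$, with $P_0=g$, is allowed.*

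*Proof.* The roots first obtain $\eta_0$ by a convergecast. We then run phases $j=0,H,2H,\dots$. At the start of phase $j$, the constraint nodes hold $P_{j-1}$, $P_j$, and $y=\sum_{i<j}P_i\Gamma_i^+\eta_i$. The roots hold $\Gamma_{j-1}$, $\eta_{j-1}$, and $\eta_j$. A phase has two parts.

- *Filling the table.* Compute $Y_l=Q^lP_j$ for $l=0,\dots,2H+2$, keeping only the last two. The matrices $S_j[l]=Y_{l+1}^\top P_j$ and $S_{j-1}[l]=Y_l^\top P_{j-1}$ are sums of one outer product per constraint node. The roots receive them for $l\le2H+1$ and forward them, tagged with $l$, from parents to children. Nodes of depth $\lfloor l/2\rfloor$ store them. This takes $O(H)$ steps of type (i).

- *Using the table.* Do the following for $i=j,\dots,j+H-1$. The roots compute $\Gamma_i,W_i,M_i,\eta_{i+1}$ from (4) and $W_i=\Gamma_{i-1}^+\Gamma_i$. All nodes read $M_i$, $W_i$, and $\Gamma_i^+\eta_i$. Constraint nodes update $y$ and compute $P_{i+1}$. Each spine node of depth below $H$ applies (5) to its two indices, using its own entries and those of its spine children. This takes $O(H)$ steps of type (ii).

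At the start of stage $i$, every spine node of depth at most $H-(i-j)$ holds the correct entries of $S_i$ and $S_{i-1}$. This follows by induction. At depth $\delta$, formula (5) uses only indices between $2\delta+1$ and $2\delta+3$. A spine node of depth below $H$ has a spine child, and children whose entries are correct all hold the same entries. In particular, the roots are correct throughout the phase.

By Lemma 8, each of the $\lceil\ell/H\rceil$ phases takes $O(H)$ steps. By Lemma 5, the final value is $y=Q^{-1}g$. A node stores $O(1)$ matrices of order $k+1$ and $O(1)$ counters. Since every node knows $H$, the counters keep all nodes on a common schedule. ∎

### A.4 Proofs of the upper bounds

*Proof of Theorem 1.* The network $f_0$ applies Lemma 6 and floods the maximum of $\chi$. The class attaining this maximum becomes $R$. Then $f_0$ computes the layering, the masses, and the initial $\mu$. This takes $O(\nu)$ steps. All features remain class-constant, so the roots agree in every later computation.

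Apart from $Q^{-1}g$, an iteration consists of local operations, $O(1)$ products with $A$ or $A^\top$, and $O(1)$ global sums and minima. Each sum or minimum takes $O(H)$ steps, including sending the result back to all nodes. By Lemmas 7 and 9, computing $Q^{-1}g$ takes $O(\rho/k+H)$ steps. As $H\le D$, we can pad the iteration with idle steps to a fixed length $O(D+\rho/k)$. This defines $f$, which retains $V$ and the layering for the next iteration. For the last claim, take $k=1$ and $D=2\rho$. ∎

*Proof of Proposition 2.* Take $P_0=g$. As $Q$ has at most $\rho+1$ distinct eigenvalues, $Q^{-1}g\in\mathcal K_{\rho+1}$. Initially, let $R$ consist of all constraint nodes.

An *attempt* computes the layering and masses for $R$ and then runs one iteration as above, keeping a copy of the old iterate and barrier parameter. Undefined arithmetic operations return zero. An attempt takes $O(\rho)$ steps at constant width, and it is correct if the roots agree.

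*Detecting disagreement.* During an attempt, each root produces a sequence of scalars: its spine flag, its mass, and its convergecast results. All roots do so on the same schedule, with $O(1)$ scalars per step. Pass each scalar down the layers, together with its position in the sequence. A node takes the maximum of its parents' values. If their minimum is different, it raises an alarm consisting of the position and that maximum. Each node keeps its first alarm.

If there is no alarm, each forwarded value is equal across every edge. By connectivity the roots agree, and we accept the attempt. Otherwise, flood the lexicographically smallest alarm. Its value occurs at its position for some roots, but not for all. By repeating the attempt, each root learns whether it has this value. We thus obtain a partition $R=R_1\cup R_2$ into nonempty sets in $O(\rho)$ steps.

*Bounding the failures.* Unrolling (6) gives
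$$
\omega_R(u)=\sum_v\frac{\#\{\text{shortest paths from $v$ to $R$ that end in }u\}}{\pi(v)}.
$$
The masses are at least one and sum to $m+n$. Deleting other roots cannot decrease the mass of $u$, because each positive numerator stays the same and its denominator cannot grow.

After a failure, compute the masses for $R_1$ and for $R_2$ separately. Choose the part with the larger maximum mass, taking $R_1$ in a tie. Let $R'$ be the set of its roots that attain this maximum. One part has at most $|R|/2$ roots, so
$$
\min_{u\in R'}\omega_{R'}(u)\ge\frac{2(m+n)}{|R|}\ge2\min_{u\in R}\omega_R(u).
$$
Replace $R$ by $R'$ and try again. We keep the root set between iterations, so the entire run has at most $\log_2(m+n)$ failures, each costing $O(\rho)$ steps. The nodes idle after $T$ accepted attempts. The program has a fixed number of instructions and counters, so it is a single layer that branches on its counters. ∎

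*Proof of Theorem 3.* The network $f_0$ copies $b$ and $c$ to the nodes, computes $\mu$, and obtains $V$ from Lemma 6, which does not require connectivity. If Gaussian features are given, it uses them as $V$ instead.

In stage $i$, two steps compute $QP_i$. The objective node obtains $P_i^\top QP_i$, $(QP_i)^\top QP_i$, and $P_i^\top g$ as sums over the constraint nodes. It returns $M_i$, $W_i$, and $\Gamma_i^+\eta_i$. Each constraint node then updates its row of $P_{i+1}$ and its entry of the partial solution, storing $O(k)$ numbers. By Lemmas 5 and 7, $\lceil\rho/k\rceil+1$ stages give $Q^{-1}g$. The rest of the iteration takes $O(1)$ steps. ∎

### A.5 Proofs of the lower bounds

Let $q=2p\ge2$, $a>|\beta|>0$, and $\kappa\in\mathbb R$. For $X,Y\in\mathbb R^{q\times q}$, define $y_1,y_2$ by
$$
\begin{pmatrix}XX^\top+a\,\mathrm{Id}&\beta\,\mathrm{Id}\\ \beta\,\mathrm{Id}&YY^\top+a\,\mathrm{Id}\end{pmatrix}
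\begin{pmatrix}y_1\\y_2\end{pmatrix}=
\begin{pmatrix}X\mathbf 1+\kappa\mathbf 1\\Y\mathbf 1+\kappa\mathbf 1\end{pmatrix}.\tag{7}
$$

**Lemma 10.** *Alice holds $X$ and Bob holds $Y$, where $(X,Y)$ ranges over a nonempty open set. They publish $\tau_0=(X\mathbf 1,Y\mathbf 1)$ and then, in a fixed order, scalars $\tau_1,\dots,\tau_C$. Each scalar is a $C^1$ function of the sender's matrix and the earlier messages. If $(y_1,y_2)$ is a $C^1$ function of the messages, then $q+C\ge p(p+1)/2$.*

*Proof.* We begin with a fact about a subspace $\mathcal T$ of the symmetric $q\times q$ matrices.

(∗) If $v_1,\dots,v_p$ are linearly independent and $\dim\mathcal Tv_i\le p$ for all $i$, then $\mathcal T$ has codimension at least $p(p+1)/2$.

Let $Z_i=\{v_1,\dots,v_{i-1}\}^\perp$. The space $U_i=Z_i\cap(\mathcal Tv_i)^\perp$ has dimension at least $p-i+1$. For $u_i\in U_i$, the matrix $\sum_i(v_iu_i^\top+u_iv_i^\top)$ is orthogonal to $\mathcal T$. If $i$ is the largest index with $u_i\ne0$, its quadratic form on $Z_i$ is a product of two nonzero linear forms. So the matrix vanishes only when all $u_i$ do, and (∗) follows.

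Shrink the open set so that $X,Y$ are invertible and $y_1,y_2\ne0$. This is possible because $y_1,y_2$ are rational functions that are nonzero at $X=Y=\theta\,\mathrm{Id}$ for $\theta\ne-\kappa$. Shrink it further so that, for all $t$, the partial differentials of $\tau_{\le t}$ in $X$ and in $Y$ have constant rank. Call their kernels $K_t^X$ and $K_t^Y$.

By the chain rule, $K_t^X$ consists of the directions $\dot X$ with $\dot X\mathbf 1=0$ along which Alice's message functions up to time $t$ have zero derivative, with their message arguments held fixed. Hence $K_t^X$ depends only on $X$ and $\tau_{\le t}$, and Bob's messages do not change it. The space
$$
\mathcal T_t^X=\{\dot XX^\top+X\dot X^\top\mid\dot X\in K_t^X\}
$$
has codimension at most $q+t$ among the symmetric matrices. The symmetric statements hold for $K_t^Y$ and $\mathcal T_t^Y$. Differentiating (7) in a direction $\dot Y\in K_t^Y$ and eliminating $\dot y_2$ gives
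$$
(\dot YY^\top+Y\dot Y^\top)y_2=\big(\beta^{-1}(YY^\top+a\,\mathrm{Id})(XX^\top+a\,\mathrm{Id})-\beta\,\mathrm{Id}\big)\dot y_1.\tag{8}
$$

Suppose that $q+C<p(p+1)/2$. Let $\Omega_t$ be the set of inputs where
$$
\dim\mathcal T_t^Xy_1\ge p\quad\text{and}\quad\dim\mathcal T_t^Yy_2\ge p.
$$
This set is open, since the kernels vary continuously. We show by induction that it is nonempty. For $t=0$, we have $\mathcal T_0^X=\{S=S^\top\mid v^\top Sv=0\}$ with $v=X^{-\top}\mathbf 1$, and likewise for $Y$. So both dimensions are at least $q-1\ge p$.

For the step, assume by symmetry that Alice sends $\tau_{t+1}$. Fix $(X,Y^\circ)\in\Omega_t$. Let $\mathcal Y$ be the set of $Y$ such that $(X,Y)$ lies in $\Omega_t$ and has the same messages $\tau_{\le t}$. By the constant rank theorem, $\mathcal Y$ is a manifold with tangent spaces $K_t^Y$. By (8), the derivative of $y_1$ along $\mathcal Y$ has rank at least $p$. Thus $y_1$ takes $p$ linearly independent values on $\mathcal Y$.

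Both $\tau_{t+1}$ and $\mathcal T_{t+1}^X$ are constant on $\mathcal Y$. By (∗), some point of $\mathcal Y$ has $\dim\mathcal T_{t+1}^Xy_1>p$. Bob's space is unchanged, so this point lies in $\Omega_{t+1}$.

Finally, $y_1$ is a $C^1$ function of $\tau_{\le C}$, so $\dot y_1=0$ for every $\dot Y\in K_C^Y$. By (8), $\mathcal T_C^Yy_2=\{0\}$ everywhere. This contradicts $\Omega_C\ne\emptyset$. ∎

*Proof of Theorem 4.* For any $A$, put $b=A\mathbf 1-\mathbf 1$ and $c=A^\top\mathbf 1+\mathbf 1$. Then $z=\mathbf 1$ is primal and dual feasible and lies on the central path, with $\mu=1$. Equations (1) and (2) give $\Delta w=(1-\sigma)y$ for $y=(\mathrm{Id}+AA^\top)^{-1}b$, and $\Delta w+\Delta r=-(1-\sigma)\mathbf 1$. Since $\alpha>0$, the next iterate determines $y$ through
$$
y_j=\frac{w_j'-1}{2-w_j'-r_j'}.\tag{9}
$$
We pad the matrices below to size $m\times n$ with zero rows and columns, which does not affect the other entries of $y$.

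*(a)* Assume $\nu>5$, and let $q=\nu-1$. Take the $q\times(q+1)$ matrix with $A_{jj}=1$, $A_{j,j+1}=-1$, and all other entries zero. Before padding, its graph is a path. Here $b=-\mathbf 1$ and $\mathrm{Id}+AA^\top=\operatorname{tridiag}(-1,3,-1)$, so
$$
y_j=\frac{\cosh(\lambda(j-\frac{q+1}2))}{\cosh(\lambda\frac{q+1}2)}-1,\qquad\text{where }2\cosh\lambda=3.
$$
By (9), constraints $\lfloor q/2\rfloor-1$ and $\lfloor q/2\rfloor$ require different outputs. Both have distance at least $q-4$ from the ends of the path. By induction on $t$, path nodes of the same type at distance greater than $t$ from both ends have equal features after $t$ steps. The objective node does not change this, as it sends them equal messages. Hence $L\ge q-4$.

*The instances for (b) and (c).* For an integer $\ell\ge0$, let $p=\lfloor\nu/(2\ell+6)\rfloor$ and $q=2p$, and assume $p\ge1$. Take two blocks of $q$ constraints and $q$ variables each, with matrices $X$ and $Y$. For each $j$, join the $j$th constraints of the two blocks by a path with unit weights, $\ell+1$ new variables, and $\ell$ new constraints. This uses at most $q(\ell+3)\le\nu$ nodes of each type.

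The entries of $y$ on the two blocks satisfy (7). For $\ell=0$, the constants are $a=2$, $\beta=1$, and $\kappa=0$. For $\ell\ge1$, let $J=\operatorname{tridiag}(1,3,1)$ have order $\ell$. Eliminating the new constraints gives
$$
a=2-(J^{-1})_{11},\qquad\beta=-(J^{-1})_{1\ell}=\pm1/\det J,\qquad\kappa=-(J^{-1}\mathbf 1)_1.
$$
We have $a>|\beta|$ because the Schur complement is positive definite at $X=Y=0$.

Restrict to $X,Y$ without zero entries, so that the graph is fixed. By countability, we can fix the identifiers and random choices so that the network is correct for all rational $X,Y$. Go through the sign tests of its computation in order. If the tested quantity is nonzero somewhere on the current open set, shrink the set so that its sign is constant. Otherwise, it is identically zero there.

On the resulting open set, all message and update functions follow fixed $C^1$ branches. By continuity, (9) holds for all real inputs near a rational point. It remains to describe protocols to which Lemma 10 applies. In both, the players first publish $\tau_0$ and the $2q$ entries of $c$ that depend on $X,Y$. This makes $b$ and $c$ public.

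*(b)* The claim is trivial for $\nu<6$. Otherwise, take $\ell=0$. In every step, each player computes and publishes the features of the $2q$ nodes of their block. All other nodes, including the objective node, have only public edge weights, so their features are functions of the messages. By (9), the final messages determine $y_1,y_2$. Lemma 10 with $C=2q+4qdL$ gives
$$
3+4dL\ge(p+1)/4>\nu/24.
$$

*(c)* Take $\ell=2L+1$. If $p<56$, then $L=\Omega(\nu)$ and we are done. Otherwise, note that the middle constraint of each path has distance greater than $L$ in $B(I)$ from both blocks. For $L$ steps, its feature therefore depends only on fixed data and on the features of the objective node.

Each player simulates the nodes on their side of the middle constraints. In every step, they publish their $d_o$ partial aggregates for the objective node, so that both can simulate it. At the end, they publish the $4q$ outputs of the block constraints. Lemma 10 with $C=6q+2d_oL$ gives $14p+2d_oL\ge p^2/2$. Hence $d_oL\ge p^2/8=\Omega(\nu^2/L^2)$. ∎
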